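# Connected Causal Forest: Efficient Causal Inference under Any Splitting Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal forest averages its trees, and the average keeps their common bias, which can be of order $n^{-2/d}$ however the splits are chosen. Dong, Fan and Gao proposed to reduce this bias by connecting the trees. We determine what connecting can achieve. Consider any $\alpha$-regular forest with small leaves that splits on each feature with probability at least $\pi/d$. We prove that polynomially many of its trees reconstruct the indicator of any box, with coefficients of polylogarithmic total size. The splitting criterion is arbitrary, honesty is not needed, and the covariates may have any distribution. As a consequence, an $\ell_1$-penalized fit on the nodes estimates conditional treatment effects at the minimax rate, up to logarithms, under bounded Hardy–Krause variation and over every Hölder class of order at most $d$. Under bounded variation, it also gives a root-$n$, efficient estimator of the average treatment effect in every dimension. This takes $n^{\kappa/2+o(1)}$ trees, where $\kappa=\ln(d/\pi)/\ln\frac1{1-\alpha}$. The exponent is sharp among all methods that see the covariates only through the forest.

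**Keywords:** Causal Inference, Causal Forest, Average Treatment Effect, Semiparametric Efficiency, Range Tree

## 1. Introduction

To estimate the average treatment effect (ATE) from observational data, one must compare treated and control instances with similar covariates. A causal forest (Wager and Athey, 2018) makes this comparison within the leaves of each tree and averages over trees. Its theory leaves the splitting criterion free. It asks mainly that splits be roughly balanced, that every feature have some chance of being chosen, and that the trees be honest.

The resulting guarantees deteriorate quickly with the dimension $d$. The bias bound of Wager and Athey has an exponent proportional to $1/d$. Their rules do not ensure the regular cell shapes associated with optimal local averaging (Bettinger et al., 2026). Even an optimally chosen honest tree suffers from the curse of dimensionality on additive signals (Tan et al., 2022).

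Dong et al. (2025) argued that the bias persists because each tree is used separately, and that the trees should be connected. Their LILI clustering matches two instances when they share a leaf in more than $K-\sqrt K$ of the $K$ trees. Their analysis concerns consistency. It leaves open how much bias the best connection can remove, and how many trees it needs.

Another way to connect trees is to fit their nodes jointly, as in RuleFit (Friedman and Popescu, 2008). When *all* boxes are available as regressors, such fits have mean squared error $n^{-2/3}$, up to logarithms, under bounded Hardy–Krause variation (Benkeser and van der Laan, 2016; Bibaut and van der Laan, 2019; Fang et al., 2021; Ki and Guntuboyina, 2026). They also lead to efficient ATE estimators (van der Laan, 2017).

Less is known when only the nodes of a given forest are available. The closest results are those of McCartan and Huang (2026) and Mahler (2026). They obtain the same rate for random trees drawn from specified laws, without looking at the outcomes. Schuler et al. (2022) treat trees produced by a particular boosting algorithm. For the ATE, Yi and Bradic (2026) analyze balancing on learned forests of stumps, with additive outcomes and uniform covariates. None of these results covers a general causal forest.

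We show that the usual construction rules already suffice. A small but guaranteed fraction of the paths in a forest split on the features in the order needed to isolate a given box. After reweighting, such paths from different trees add up to that box. Our contributions are the following.

- We prove that the nodes of every regular random-split forest reconstruct all boxes, whatever the splitting criterion and the covariate distribution (Theorem 3).
- We deduce minimax rates, up to logarithms, for conditional effects (Corollary 7), and efficient inference on the ATE in every dimension (Theorem 8). Neither honesty nor sample splitting is used.
- We find the sharp exponent for the number of trees. The lower bound applies to every way of connecting them, including LILI with any tolerance function (Theorem 9).

The estimator combines two known tools, RuleFit and the doubly robust score of Robins et al. (1994). What is new is that an arbitrary causal forest supports these rates, and the number of trees this requires.

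Section 2 fixes the setting, and Section 3 presents the reconstruction theorem and the algorithm. Section 4 gives the statistical guarantees. Section 5 studies the number of trees and the leaf size, and Section 6 concludes. All proofs are in Appendix A.

**Notation**: Bold letters denote vectors. $P_n$ is the sample average. $P$ is the expectation over a new instance, with fitted functions held fixed, and $\|\cdot\|$ is the $L_2(P)$ norm. $E_{\mathcal D}$ is the expectation over the forest given the dataset $\mathcal D$. The dimension $d\ge2$ is fixed, and the constants $C$ do not depend on $n$. We write $\Lambda_n=(\ln n)^{8d+21}$; this power is not optimized.

## 2. Preliminaries

The dataset $\mathcal D$ consists of $n$ independent copies of $\mathbf Z=(T,\mathbf X,Y)$, where $T\in\{0,1\}$, $\mathbf X\in\mathbb R^d$ and $Y\in[0,1]$. Put
$$e(\mathbf x)=P(T=1\mid\mathbf X=\mathbf x),\qquad \mu_t(\mathbf x)=E(Y\mid T=t,\mathbf X=\mathbf x).$$
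We make the usual assumptions.

- *SUTVA*: $Y=Y(T)$, with no interference between units.
- *Ignorability*: $T$ is independent of $(Y(0),Y(1))$ given $\mathbf X$.
- *Positivity*: $\zeta\le e\le1-\zeta$ for a known $\zeta>0$.

The conditional effect is then $\tau=\mu_1-\mu_0$, and $ATE=P\tau$.

A *box* is a set $\prod_j(a_j,b_j]\subset\mathbb R^d$, with infinite endpoints allowed. A tree starts from the root $\mathbb R^d$ and splits nodes into $\{x_j\le a\}$ and $\{x_j>a\}$, so every node is a box. Let $\mathcal G_k$ be the $\sigma$-field generated by $\mathcal D$ and the first $k-1$ trees, with their subsamples. Fix $0<\alpha\le0.2$ and $0<\pi\le1$. A forest of $K$ trees is *regular* if its $k$th tree obeys three rules, for every $k$.

- *Data sampling*: A subsample $I_k$ of size $s$ is drawn uniformly without replacement, independently of $\mathcal G_k$.
- *$\alpha$-regularity*: Each child receives at least a fraction $\alpha$ of its parent's subsample points. Each leaf contains at most $2l-1$ subsample points.
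- *Random-split*: Given $\mathcal G_k$, $I_k$ and the chain of nodes from the root to $A$, a node $A$ with at least $2l$ subsample points is split on each feature with probability at least $q=\pi/d$.

These follow Wager and Athey (2018), without honesty. Subject to them, the splits may depend in any way on all the data and on earlier trees. Dong et al. (2025) measure the fraction $\alpha$ against the whole subsample. That is the special case of macroscopic leaves, which Theorem 9(1) covers.

Our bounds involve two quantities:
$$\kappa=\frac{\ln q}{\ln(1-\alpha)},\qquad \epsilon_0=\frac{2l+\ln n}{s}.$$

Let $\mathcal F_V$ be the set of finite sums $\sum_ic_i\mathbf 1_{R_i}$ over boxes $R_i$ with $\sum_i|c_i|\le V$. A function has *variation at most $V$* if it lies in the $L_2(P)$ closure of $\mathcal F_V$. Every mixture of box indicators by a finite signed measure has finite variation, as one sees by sampling from the measure. This includes the right-continuous functions of bounded Hardy–Krause variation (Ki and Guntuboyina, 2026). In particular, every $f\in C^d([0,1]^d)$ satisfies
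$$f(\mathbf x)=\sum_{S\subset\{1,\dots,d\}}\int_{[0,1]^S}\partial_Sf(\mathbf u_S,\mathbf 0)\prod_{j\in S}\mathbf 1(x_j>u_j)\,d\mathbf u_S,\tag{1}$$
where $\partial_S=\prod_{j\in S}\partial_j$. Its variation is therefore at most $\sum_S\|\partial_Sf\|_\infty$.

## 3. Connected Causal Forest

This section defines what it means to connect trees and shows why averaging fails. We then state the reconstruction theorem and the algorithm based on it.

**Definition 1.** *A* connection *is an estimator computed from the trees, the leaf of every instance in every tree, and the pairs $(T_i,Y_i)$. It has no other access to the covariates.*

The ordinary causal forest, LILI clustering and weighting methods that balance leaves are all connections. For the first of these, no choice of splits removes the bias.

**Lemma 2.** *Let $\mathbf X$ be uniform on $[0,1]^d$ and $e=\mu_0=\mu_1=\frac14+\frac1{2d}\sum_jx_j$, so that $ATE=0$. Every tree with at most $n$ leaves satisfies*
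$$\sum_{\text{leaves }A}P(A)\big\{E(Y\mid T=1,\mathbf X\in A)-E(Y\mid T=0,\mathbf X\in A)\big\}\ \ge\ \frac{n^{-2/d}}{12d}.$$

The left side is the quantity that honest leaf averages estimate. Its sign is the same for all trees, so the bound survives averaging. For $d>4$ it is much larger than $n^{-1/2}$. The next theorem shows that the nodes, taken together, carry far more information.

**Theorem 3 (Reconstruction).** *Consider a regular forest, and let $\epsilon_0\le\epsilon<1$. For every $g\in\mathcal F_V$ there are random coefficients $c_A$, indexed by the nodes of the forest, such that*
$$\sum_Ac_A\mathbf 1_A=g+b+\xi,$$
*where $E_{\mathcal D}\,\xi(\mathbf x)=0$ for every $\mathbf x$, and*
$$E_{\mathcal D}\sum_A|c_A|\le C(\ln n)^dV,\qquad E_{\mathcal D}P_n|b|\le C(\ln n)^dV\epsilon,\qquad E_{\mathcal D}P_n\xi^2\le C(\ln n)^dV^2\,\frac{\epsilon^{1-\kappa}}K.$$
*The constant $C$ depends only on $d$, $\alpha$ and $\pi$.*

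Thus $K=\epsilon^{-\kappa}$ trees give accuracy $\epsilon$, up to logarithms, all the way down to the mass of one leaf.

The idea is as follows. If we could dictate the split features, a box would be covered by polylogarithmically many nodes, as in a range tree (Bentley, 1979). We cannot dictate them, and different trees need not share any node below the root. However, a single path of depth $t$ uses the required features with probability at least $q^t$. We weight each such path by its inverse probability, in the manner of Knuth (1975). The cover is then recovered in expectation, although no tree needs to contain it.

These weights appear only in the proof. The algorithm finds its own coefficients by convex optimization. It runs three regressions, each described by a weight $\omega$, a response $U$ and a target $f$:
$$(\omega,U,f)=(T,Y,\mu_1),\qquad(1-T,Y,\mu_0),\qquad(1,T,e).\tag{2}$$
Let $H$ be the Huber loss, equal to $u^2$ for $|u|\le1$ and to $2|u|-1$ otherwise. Define the doubly robust score
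$$\psi(\mathbf Z;\mu_1,\mu_0,e)=\mu_1(\mathbf X)-\mu_0(\mathbf X)+\frac{T(Y-\mu_1(\mathbf X))}{e(\mathbf X)}-\frac{(1-T)(Y-\mu_0(\mathbf X))}{1-e(\mathbf X)}.$$

**Algorithm 1: Connected causal forest**

*Input:* the dataset, a trained forest, and a tolerance $\lambda>0$.

1. For each regression in (2), compute a minimizer $\hat{\mathbf c}$ of
$$F(\mathbf c)=P_n\Big[\omega H\Big(U-\sum_Ac_A\mathbf 1_A(\mathbf X)\Big)\Big]+\lambda\|\mathbf c\|_1,$$
where $A$ ranges over all nodes of all trees.
2. Clip $\sum_A\hat c_A\mathbf 1_A$ to $[0,1]$ to obtain $\hat f$. This gives $\hat\mu_1,\hat\mu_0,\hat e$.
3. Clip $\hat e$ further to $[\zeta,1-\zeta]$.

*Output:* $\hat\tau=\hat\mu_1-\hat\mu_0$ and $\widehat{ATE}=P_n\psi(\mathbf Z;\hat\mu_1,\hat\mu_0,\hat e)$.

The algorithm is a connection in the sense of Definition 1. Its optimality conditions say that the residuals are balanced, within the tolerance $\lambda$, in every node of every tree at once.

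## 4. Theoretical Analysis

We first control overfitting, and then derive the rates for $\hat\tau$ and $\widehat{ATE}$. Except in the limit law of Theorem 8, the population may change with $n$. The bounds are therefore uniform over populations and over regular forests.

Honesty is unnecessary because every fit belongs to some $\mathcal F_V$, however the nodes were selected. Entropy bounds of the following order are known (Bibaut and van der Laan, 2019). We prove the version that we need, which holds for all measures.

**Lemma 4.** *For every probability measure $Q$ and $0<\delta\le1$, the $L_2(Q)$ covering numbers of $\mathcal F_1$ satisfy*
$$\ln N(\delta,\mathcal F_1,L_2(Q))\le C\delta^{-1}\ln^{2d+1}(2/\delta).$$

**Lemma 5.** *Let $\phi(\mathbf z,\mathbf u)$, $\mathbf u\in\mathbb R^3$, be bounded and Lipschitz in $\mathbf u$, with fixed constants. On an event that depends only on $\mathcal D$ and has probability tending to one,*
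$$|(P_n-P)h|\le\tfrac18(Ph^2+\lambda V)+\Lambda_n(n\lambda)^{-2}$$
*for all $\lambda>0$, all $V\in[1,n]$ and all $h(\mathbf z)=\phi(\mathbf z,g_1(\mathbf x),g_2(\mathbf x),g_3(\mathbf x))$ with $g_i\in\mathcal F_V$.*

Together with Theorem 3, this shows that the fit competes with all combinations of boxes, including boxes that no tree contains.

**Theorem 6.** *Consider a regular forest and any regression in (2). Let $\epsilon_0\le\lambda<1$, $V\ge1$ and $g\in\mathcal F_V$ be deterministic, possibly depending on $n$. Put*
$$r_n=\|g-f\|^2+\lambda V+\frac{V^2\lambda^{1-\kappa}}K+\frac1{(n\lambda)^2}.$$
*Then $\|\hat f-f\|^2+\lambda\|\hat{\mathbf c}\|_1=O_P(\Lambda_nr_n)$.*

**Corollary 7.** *Consider a regular forest.*

1. *Suppose that $\mu_0,\mu_1$ have variation bounded by a constant, and take $\lambda=\lambda_*:=\max(n^{-2/3},\epsilon_0,K^{-1/\kappa})<1$. Then*
$$\|\hat\tau-\tau\|^2=O_P(\Lambda_n\lambda_*).$$
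2. *Suppose that $\mathbf X\in[0,1]^d$ and that $\mu_0,\mu_1$ lie in a Hölder ball of order $\beta\in(0,d]$. Take $\lambda=n^{-(\beta+d)/(2\beta+d)}$. If $\epsilon_0\le\lambda$ and $K\ge n^{\kappa+1}$, then*
$$\|\hat\tau-\tau\|^2=O_P\big(\Lambda_nn^{-2\beta/(2\beta+d)}\big).$$

Up to logarithms, the second rate is minimax (Stone, 1982). So is the first when $\lambda_*=n^{-2/3}$, because the class contains Lipschitz functions of a single feature. In particular, under the Lipschitz assumption common in forest theory, every sufficiently large and deep regular forest is nearly minimax once it is connected.

**Theorem 8.** *Let $r_n$ be the largest of the three quantities in Theorem 6. Then*
$$\widehat{ATE}=P_n\psi(\mathbf Z;\mu_1,\mu_0,e)+O_P(\Lambda_nr_n).$$
*In particular, if $\mu_0,\mu_1,e$ have variation bounded by a constant and $\lambda=\lambda_*$, then*
$$|\widehat{ATE}-ATE|=O_P\big(n^{-1/2}+\Lambda_n\epsilon_0+\Lambda_nK^{-1/\kappa}\big).\tag{3}$$
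*If the population is fixed and $\Lambda_nr_n=o(n^{-1/2})$, then*
$$\sqrt n\,(\widehat{ATE}-ATE)\ \xrightarrow{d}\ N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}\psi(\mathbf Z;\mu_1,\mu_0,e),$$
*and the sample variance of the fitted scores converges to $\sigma^2$ in probability.*

The variance $\sigma^2$ is the semiparametric efficiency bound (Hahn, 1998). Under bounded variation, the limit law holds whenever
$$\epsilon_0\le n^{-1/2}\Lambda_n^{-2}\qquad\text{and}\qquad K\ge\big(n^{1/2}\Lambda_n^2\big)^{\kappa}.\tag{4}$$
The population of Lemma 2 has bounded variation. So a forest satisfying (4) has bias at least $n^{-2/d}/(12d)$ there when averaged, and gives an efficient estimator when connected.

## 5. Hyperparameter Analyses

The bound (3) has one term for the leaf size and one for the number of trees. We now show that no connection avoids either term.

**Theorem 9.** *Let $(\ln n)^4\le l\le s\le n$ and $1/n\le\epsilon<1$, and let $K$ be at most polynomial in $n$. Assume one of the following:*

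1. *$\epsilon\le c_\alpha l/s$, where $c_\alpha>0$ depends only on $\alpha$;*
2. *$\epsilon s/l\le n^{o(1)}$, and $K\le n^{-\delta}\epsilon^{-\kappa}$ for a fixed $\delta>0$;*
3. *$\epsilon=n^{-1/2}\ln n$ and $K\le n^{\kappa/2-1/\alpha}$.*

*Then there is a regular forest, whose trees are independent given $\mathcal D$ and never use $T$ or $Y$, together with two populations having uniform covariates, $\zeta=1/4$ and $\mu_0,\mu_1,e\in\mathcal F_1$, such that every connection satisfies*
$$P\big(|\widehat{ATE}-ATE|\ge\epsilon/8\big)\ge\tfrac12-o(1)$$
*under at least one of the populations. The same holds for the event $\|\hat\tau-\tau\|^2\ge\epsilon/64$.*

Case (1) shows that the leaves must shrink. If each leaf holds a fixed fraction of the subsample, no connection of polynomially many trees is consistent in general.

Case (2) matches (4). Take $s=n$, $l=\lfloor n^{1/2}\Lambda_n^{-2}/4\rfloor$ and $\epsilon=n^{-1/2}\ln n$. The leaf condition in (4) holds, yet $n^{\kappa/2-\delta}$ trees permit no uniformly root-$n$ consistent connection. Therefore, over regular forests satisfying that leaf condition and populations of bounded variation, the necessary and sufficient number of trees is
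$$K=n^{\kappa/2+o(1)}.$$
Case (3) shows that even polylogarithmic leaves lower this exponent by at most $1/\alpha$, whereas $\kappa$ grows like $\ln d$.

The exponent is large because the rules leave the split values almost unrestricted. For smooth targets, occasionally randomizing those values helps considerably. The next result adapts the random-feature argument of McCartan and Huang (2026) and Mahler (2026) to trees that are otherwise adaptive.

**Proposition 10.** *Let $\mathbf X\in[0,1]^d$, and let $\mu_0,\mu_1,e$ lie in a ball of $C^d([0,1]^d)$. Replace the three rules by the following one. Given $\mathcal G_k$ and the chain leading to a node, for every feature $j$ unused on that chain and every Borel set $B\subset[0,1]$, the node is split on $j$ at a value in $B$ with probability at least $q\operatorname{Leb}(B)$. Then, for $\lambda=n^{-2/3}$, the conclusion of Theorem 6 and the expansion and limit law of Theorem 8 hold with $r_n=n^{-2/3}+K^{-1}$.*

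Under this rule, $n^{1/2+o(1)}$ trees of depth $d$ are enough for efficiency.

## 6. Conclusion

The bias that motivated LILI clustering can be removed by changing how the trees are combined. Balanced splits and random feature selection already force the nodes of a forest to reconstruct every box. A convex fit on those nodes then gives nearly minimax conditional effects and an efficient ATE. The exponent for the number of trees cannot be improved by any connection.

The results are asymptotic in fixed dimension, and the worst-case number of trees is far beyond practical sizes. We report no experiments. Open questions include pointwise inference on $\tau$, the exact exponent for fully grown trees, and the number of trees needed by a specific criterion such as CART.

## Appendix A.

Throughout, $L=\ln n$ and $n$ is large.

**Proof of Lemma 2.** Let a leaf $A$, intersected with the cube, have side lengths $w_1,\dots,w_d$. Put $\bar e=E(e\mid A)$. The treated and control means in $A$ are $E(e^2\mid A)/\bar e$ and $E(e(1-e)\mid A)/(1-\bar e)$. Their difference is
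$$\frac{\operatorname{Var}(e\mid A)}{\bar e(1-\bar e)}\ge\frac1{12d^2}\sum_jw_j^2\ge\frac{P(A)^{2/d}}{12d},$$
by the inequality of arithmetic and geometric means. Jensen's inequality gives $\sum_AP(A)^{1+2/d}\ge n^{-2/d}$. A similar volume argument appears in Tan et al. (2022). ∎

**Proof of Theorem 3.** We first treat an orthant $R=\{\mathbf x:x_j\le u_j\text{ for all }j\}$, with $u_j\in(-\infty,\infty]$. Put $D=\lceil\ln\epsilon/\ln(1-\alpha)\rceil$. Then
$$(1-\alpha)^D\le\epsilon,\qquad q^{-D}\le\epsilon^{-\kappa}/q,\qquad D+1\le CL.\tag{5}$$
Fix the $k$th tree. Let $E_k$ be the expectation given $\mathcal G_k$ and $I_k$, and let $P_I$ be the empirical measure of the subsample.

*Step 1: Weights.* For a node $A$ that meets $R$, call feature $j$ *open* if the upper end of the $j$th side of $A$ exceeds $u_j$. Thus $A\subset R$ exactly when no feature is open. A node that meets $R$ is *active* if it has an open feature and $P_I(A)>\epsilon$. Otherwise it is *stopped*.

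An active node has more than $2l$ subsample points, so it is split. A node of depth $t$ has $P_I(A)\le(1-\alpha)^t$, so active nodes have depth less than $D$.

For an active $A$, let $p(A)\ge q$ be the probability that it is split on its first open feature, given $\mathcal G_k$, $I_k$ and the chain leading to $A$. Give the root weight $W=1$. If $A$ is active and is split on its first open feature, give both children weight $W(A)/p(A)$. Give all other nodes weight zero.

A node of positive weight has depth $t\le D$ and $W(A)\le q^{-t}$. All its proper ancestors are active, so the stopped nodes of positive weight are disjoint.

*Step 2: A telescoping inequality.* Let $\Phi\ge0$ be a bounded function of a node and its depth that vanishes on nodes missing $R$. Suppose that $\Phi(A')+\Phi(A'')\le\Phi(A)$ whenever an active node $A$ is split on an open feature into $A',A''$. We claim that
$$E_k\sum_{A\text{ stopped}}W(A)\Phi(A)\le\Phi(\text{root}),\tag{6}$$
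with equality if the hypothesis always holds with equality.

To see this, label the nodes by binary words. For each word, the node's weight, status and first open feature are determined by its chain, together with $\mathcal G_k$ and $I_k$. If the node $A$ is active, the conditional expectation of the sum of $W\Phi$ over its children is therefore at most $W(A)\Phi(A)$. Summing over words of length $t$ gives
$$E_k\sum_{\text{depth }t+1}W\Phi\ \le\ E_k\sum_{\text{depth }t}W\Phi-E_k\sum_{\text{depth }t,\ \text{stopped}}W\Phi.$$
Summing over $t=0,\dots,D$ proves (6).

For $\mathbf x\in R$, take $\Phi(A)=\mathbf 1_A(\mathbf x)$. This gives
$$E_k\sum_{A\text{ stopped}}W(A)\mathbf 1_A(\mathbf x)=1.\tag{7}$$

Next take $\Phi(A)=(D-t+1)^m$ for a node of depth $t\le D$ that meets $R$ and has $m$ open features, and $\Phi=0$ otherwise. Suppose that an active node is split on an open feature $j$ at the value $a$. If $a\le u_j$, feature $j$ is not open in the left child. If $a>u_j$, the right child misses $R$. In both cases the children contribute at most
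$$(D-t)^m+(D-t)^{m-1}\le(D-t+1)^m.$$
Since $\Phi\ge1$ on stopped nodes of positive weight, (6) gives
$$E_k\sum_{A\text{ stopped}}W(A)\le(D+1)^d.\tag{8}$$

*Step 3: From the subsample to the sample.* Let $\Gamma=\sup_AP_n(A)/(P_I(A)+\epsilon)$, where $A$ ranges over all boxes. If $\Gamma>y\ge2$, some box has $P_n(A)>y\epsilon$ and $P_I(A)<P_n(A)/2$.

For a given box, this has probability at most $\exp(-sy\epsilon/8)\le n^{-y/8}$. Here we use the Chernoff bound, which remains valid for sampling without replacement (Hoeffding, 1963). Boxes cut out at most $n^{4d}$ subsets of the sample. Hence $P(\Gamma>y\mid\mathcal D)\le n^{4d-y/8}$, and $E_{\mathcal D}\Gamma\le C$.

*Step 4: One tree.* Define
$$h_k=\sum_{A\text{ stopped},\ A\subset R}W(A)\mathbf 1_A.$$
This function vanishes outside $R$. A stopped node not contained in $R$ has $P_I(A)\le\epsilon$, and so $P_n(A)\le2\Gamma\epsilon$. By (7) and (8),
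$$P_n|E_kh_k-\mathbf 1_R|\le E_k\sum_{A\text{ stopped},\ A\not\subset R}W(A)P_n(A)\le2\Gamma\epsilon(D+1)^d.\tag{9}$$

Since $q\le1-\alpha$, the quantity $q^{-t}(1-\alpha)^t$ is nondecreasing in $t$. By (5), every node of positive weight and depth $t$ satisfies
$$W(A)P_n(A)\le\Gamma q^{-t}\big((1-\alpha)^t+\epsilon\big)\le2\Gamma\epsilon^{1-\kappa}/q.$$
Disjointness and (8) now give
$$E_kP_nh_k^2\le E_k\sum_{A\text{ stopped}}W(A)^2P_n(A)\le2\Gamma(D+1)^d\epsilon^{1-\kappa}/q.\tag{10}$$

*Step 5: The forest.* Write $K^{-1}\sum_kh_k=\mathbf 1_R+b+\xi$, where
$$b=\frac1K\sum_k(E_kh_k-\mathbf 1_R),\qquad\xi=\frac1K\sum_k(h_k-E_kh_k).$$
At each $\mathbf x$, the summands of $\xi$ are martingale differences. Hence $E_{\mathcal D}\xi=0$ and $E_{\mathcal D}\xi^2\le K^{-2}\sum_kE_{\mathcal D}h_k^2$. The three bounds for $\mathbf 1_R$ follow from (8), (9), (10) and Step 3.

Every box is a signed sum of at most $2^d$ orthants. So $g\in\mathcal F_V$ is a combination of orthants whose absolute coefficients sum to at most $2^dV$. Take the same combination of their reconstructions, and apply the triangle inequality in $L_1$ and in $L_2$. ∎

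**Proof of Lemma 4.** Boxes form a VC class. Hence there are $m\le C\delta^{-4}$ points, with $m\ge3$, whose empirical measure $Q'$ satisfies $|Q(A)-Q'(A)|\le\delta^2$ for all boxes $A$. Intersections of boxes are boxes, so $(g-g')^2\in\mathcal F_4$ for $g,g'\in\mathcal F_1$. Therefore
$$Q(g-g')^2\le Q'(g-g')^2+4\delta^2.\tag{11}$$

The range tree (Bentley, 1979), with ties broken by index, is a family of subsets of the $m$ points with two properties. Each point belongs to at most $M=C(\ln m)^d$ members. The points in any box form a disjoint union of at most $M$ members. On these points, each $g\in\mathcal F_1$ therefore equals $\sum_Sc_S\mathbf 1_S$, with $S$ in the family and $\sum_S|c_S|\le M$.

At most $M/\delta$ members have $Q'(S)>\delta$. Round their coefficients to multiples of $\delta/M$. This changes $g$ by at most $\delta$ at each point and leaves at most $(2M^2/\delta+3)^{M/\delta}$ possibilities.

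The rest of the sum lies in the convex hull of zero and the functions $\pm M\mathbf 1_S$ with $Q'(S)\le\delta$. There are at most $2mM+1$ such functions, each of norm at most $B=M\sqrt\delta$. Maurey's lemma (Pisier, 1981) states that, in a Hilbert space, any point of the convex hull of vectors of norm at most $B$ is within $B/\sqrt k$ of an average of $k$ of them. Taking $k=\lceil M^2/\delta\rceil$ gives error $\delta$ and at most $(2mM+1)^k$ possibilities.

We obtain a $2\delta$-cover in $L_2(Q')$ whose logarithmic size is at most $C\delta^{-1}\ln^{2d+1}(2/\delta)$. By (11), two functions assigned to the same center are within $5\delta$ in $L_2(Q)$. Rescaling $\delta$ finishes the proof. ∎

**Proof of Lemma 5.** We use Theorem 2.1 of van der Vaart and Wellner (2011). For a pointwise measurable class with $|h|\le1$ and $Ph^2<\delta^2<1$, it gives
$$E\sup_h|(P_n-P)h|\le C\Big(\frac{J(\delta)}{\sqrt n}+\frac{J(\delta)^2}{\delta^2n}\Big),\qquad J(\delta)=\sup_Q\int_0^\delta\sqrt{1+\ln N(u,L_2(Q))}\,du.$$
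Our classes are pointwise measurable, by rational approximation of the endpoints and coefficients.

Divide $\phi$ by a constant so that $|\phi|\le1/8$. For $1\le V\le2n$ and $n^{-1/3}/8\le\delta\le1/2$, Lemma 4 and the Lipschitz property give $J(\delta)\le C\sqrt{V\delta}\,L^{d+1}$. The expected supremum over $Ph^2<\delta^2$ is thus at most
$$CL^{2d+2}\Big(\sqrt{V\delta/n}+\frac V{\delta n}\Big).$$
There are $O(L^2)$ pairs $(V,\delta)$ of powers of two in this range. By Markov's inequality, with probability $1-O(1/L)$, all their suprema are at most $L^3$ times this bound.

Given $h$ and $V$, round $V$ up to a power of two. Choose a power of two $\delta\in(\delta_0,2\delta_0]$, where $\delta_0=\max\{\|h\|,(V/n)^{1/3}/8\}$. Then $V/(\delta n)\le C\sqrt{V\delta/n}$.

Put $v=(n\lambda)^{-2}$ and $S=Ph^2+\lambda V+v$. Since $(V/n)^{2/3}=(\lambda V)^{2/3}v^{1/3}\le S$, we have $\delta^2\le CS$. Also $V/n=\lambda V\sqrt v\le S\sqrt v$. Hence
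$$|(P_n-P)h|\le CL^{2d+5}S^{3/4}v^{1/4}.$$
Undoing the rescaling only changes $C$. By Young's inequality, the right side is at most $S/8+CL^{8d+20}v$, which proves the lemma. ∎

**Proof of Theorem 6.** In each case of (2), $E[\omega(U-f)\mid\mathbf X]=0$ and $\zeta\le E[\omega\mid\mathbf X]\le1$. Put
$$h=\omega\{(U-\hat f)^2-(U-f)^2\}.$$
Then $Ph=P\omega(\hat f-f)^2\ge\zeta\|\hat f-f\|^2$ and $Ph^2\le4Ph$.

Since $F(\hat{\mathbf c})\le F(\mathbf 0)\le1$, we have $\|\hat{\mathbf c}\|_1\le1/\lambda\le n$. Lemma 5 therefore applies to $h$, with $\max(1,\|\hat{\mathbf c}\|_1)$ in place of $V$. Moreover, the squared residual after clipping is at most the Huber loss before clipping. On the event $\Omega$ of Lemma 5,
$$F(\hat{\mathbf c})-P_n\omega(U-f)^2\ \ge\ \frac\zeta2\|\hat f-f\|^2+\frac78\lambda\|\hat{\mathbf c}\|_1-\frac\lambda8-\frac{\Lambda_n}{(n\lambda)^2}.\tag{12}$$

Take $\mathbf c,b,\xi$ from Theorem 3 with $\epsilon=\lambda$. Both $H$ and $H'$ are $2$-Lipschitz, and $H(u)\le u^2$. Hence
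$$H(U-g-b-\xi)\le(U-g)^2-H'(U-g)\,\xi+\xi^2+2|b|.$$
The term linear in $\xi$ has mean zero given $\mathcal D$. Since $F(\hat{\mathbf c})\le F(\mathbf c)$,
$$E_{\mathcal D}F(\hat{\mathbf c})\le P_n\omega(U-g)^2+CL^d\big(\lambda V+V^2\lambda^{1-\kappa}/K\big).\tag{13}$$

Let
$$\Delta=P_n\omega\{(U-g)^2-(U-f)^2\}=P_n\omega(g-f)^2-2P_n\omega(U-f)(g-f).$$
The last average is centered, so
$$E|\Delta|\le\|g-f\|^2+2\|g-f\|/\sqrt n\le2\|g-f\|^2+1/n\le2r_n.$$
Since $\Omega$ depends only on $\mathcal D$, (12) and (13) imply
$$E\big[\mathbf 1_\Omega\big(\|\hat f-f\|^2+\lambda\|\hat{\mathbf c}\|_1\big)\big]\le C\Lambda_nr_n.$$
Markov's inequality and $P(\Omega)\to1$ complete the proof. ∎

**Proof of Corollary 7.** It suffices to bound $r_n$ for $f=\mu_0$ and $f=\mu_1$.

For part 1, choose $g\in\mathcal F_V$ with $V$ constant and $\|g-f\|^2\le\lambda_*$. We have $K\ge\lambda_*^{-\kappa}$ and $(n\lambda_*)^{-2}\le\lambda_*$. Thus $r_n\le C\lambda_*$.

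For part 2, put $\eta=n^{-1/(2\beta+d)}$. Extend $f$ to a Hölder function on $\mathbb R^d$, and convolve it at bandwidth $\eta$ with a smooth, compactly supported kernel whose moments of orders $1,\dots,d$ vanish. The result is uniformly within $C\eta^\beta$ of $f$, and its derivatives of order at most $d$ are bounded by $C\eta^{\beta-d}$.

By (1), there is $g\in\mathcal F_V$ with $V=C\eta^{\beta-d}$ and $\|g-f\|\le C\eta^\beta$. Since $\lambda=\eta^{\beta+d}$, both $\lambda V$ and $(n\lambda)^{-2}$ are $O(\eta^{2\beta})$. Finally, $V\lambda^{-\kappa}\le Cn^{\kappa+1}\le CK$, so the remaining term of $r_n$ is $O(\lambda V)$. ∎

**Proof of Theorem 8.** The further clipping of $\hat e$ cannot increase its error. Let $h$ be the fitted score minus the true score. It is a bounded Lipschitz function of the three unclipped fits. Theorem 6 gives
$$Ph^2\le C\big(\|\hat\mu_1-\mu_1\|^2+\|\hat\mu_0-\mu_0\|^2+\|\hat e-e\|^2\big)=O_P(\Lambda_nr_n).$$
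Conditioning on $\mathbf X$ gives
$$Ph=P\Big[(\hat e-e)\Big(\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big)\Big],$$
which is $O_P(\Lambda_nr_n)$ by the Cauchy–Schwarz inequality.

Let $\hat V$ be the maximum of $1$ and the three norms $\|\hat{\mathbf c}\|_1$. Theorem 6 also gives $\lambda\hat V=O_P(\Lambda_nr_n)$. Lemma 5 then yields $P_nh=O_P(\Lambda_nr_n)$, which is the expansion. The true score is bounded and has mean $ATE$. So the limit law follows, and (3) follows from $r_n\le C\lambda_*$.

Applying Lemma 5 to $h^2$ gives $P_nh^2=O_P(\Lambda_nr_n)$. The sample variances of the fitted and true scores therefore have the same limit. ∎

**Proof of Theorem 9.**

*Step 1: The forest.* In each tree, attach an independent feature to every binary word. It is feature 1 with probability $q$, and each other feature with probability $(1-q)/(d-1)\ge q$. A node with $m\ge2l$ subsample points is split on its attached feature. Its $j$ smallest points go to the left, where
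$$j=\max(l,\lceil\alpha m\rceil)\ \text{ for feature 1},\qquad j=\lfloor m/2\rfloor\ \text{ otherwise}.$$
The split value is the $j$th smallest coordinate. Since $\max(l,\alpha m)\le j\le m/2$, the forest is regular. Its depth is at most $L/\alpha$.

*Step 2: The slab $\{x_1>1-\epsilon\}$ is not cut.* Let $\mathbf X$ be uniform on $[0,1]^d$. We show that, with probability tending to one, no split on feature 1 has a value above $1-\epsilon$. The first such split on any path can only be reached by going right at all earlier splits on feature 1. So we consider only paths of this kind.

Condition on the attached features, which determine all node sizes. At a node on such a path, let $1-w$ be the latest split value on feature 1, with $w=1$ at the root. Given the memberships and split values along the path, the first coordinates of the node's subsample points are independent and uniform on $(1-w,1]$.

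A further split on feature 1 multiplies $w$ by less than $t$ only if more than $m-j$ points lie in the top fraction $t$ of this interval. Take $t=(1-1/L)(m-j)/m$. By Hoeffding's inequality, this has probability at most $\exp(-m/(2L^2))\le\exp(-L^2)$. There are at most $Kn$ splits, so with probability tending to one it never happens. Work on this event.

Suppose that a first split value above $1-\epsilon$ occurs at the $k$th split on feature 1 along its path, after $i$ splits on other features. Let $\rho$ be the product of the $k$ ratios $(m-j)/m$. For constants $c,c'\in(0,1)$ depending only on $\alpha$, we have
$$\epsilon>c\rho,\qquad c\rho\ge c'(1-\alpha)^k,\qquad l\le s\rho(2/3)^i.\tag{14}$$

The first inequality holds because $(1-1/L)^{L/\alpha}$ is bounded below. For the second, a split with $j=\lceil\alpha m\rceil$ has ratio at least $(1-\alpha)(1-1/L)$. Any other split on feature 1 has $m<l/\alpha$ and removes $l$ points. There are at most $1/\alpha$ of these on a path, and each has ratio at least $1/2$. The third inequality holds because the last right child has at least $l$ points, while a median split keeps at most two thirds of the points.

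It follows from (14) that
$$k\ge k_0:=\Big\lceil\frac{\ln(\epsilon/c')}{\ln(1-\alpha)}\Big\rceil,\qquad i\le i_0:=\Big\lfloor\log_{3/2}\frac{s\epsilon}{cl}\Big\rfloor.$$
This is impossible if $i_0<0$, which settles case (1) with $c_\alpha=c/2$.

In the other cases $k_0\ge1$, and we may assume $i_0\ge0$. Truncate the path at its $k_0$th split on feature 1. There are at most
$$\sum_{i\le i_0}2^i\binom{k_0-1+i}i\le2^{i_0}\binom{k_0+i_0}{i_0}$$
possible patterns. Each requires $k_0$ specified words to carry feature 1, which has probability $q^{k_0}\le C\epsilon^\kappa$. Some tree contains such a path with probability at most
$$CK\epsilon^\kappa\,2^{i_0}\binom{k_0+i_0}{i_0}.\tag{15}$$

In case (2), $k_0=O(L)$ and $i_0=o(L)$. So (15) is at most $n^{-\delta+o(1)}$.

In case (3), the last two factors of (15) have product at most $2^{k_0}4^{i_0}$. We have $2^{k_0}\le2\epsilon^{-(\ln2)/\alpha}\le2n^{0.35/\alpha}$. Since $s\epsilon/l\le\sqrt n$, we also have $4^{i_0}\le Cn^{1.71}\le Cn^{0.35/\alpha}$. Thus (15) is at most $CL^\kappa n^{-0.3/\alpha}$, which tends to zero.

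*Step 3: Two populations.* In the first population, $T$ and $Y$ are independent Bernoulli variables given $\mathbf X$. Their common mean is $3/4$ if $x_1>1-\epsilon/2$, is $1/4$ if $1-\epsilon<x_1\le1-\epsilon/2$, and is $1/2$ otherwise. Here $\tau=0$.

Obtain the second population by redrawing the first coordinate uniformly on $(1-\epsilon,1]$ for every instance in the slab. It has uniform covariates and $e=1/2$. On the slab, $\mu_1=5/8$ and $\mu_0=3/8$. Elsewhere both equal $1/2$. Thus $ATE=\epsilon/4$ and $\|\tau\|^2=\epsilon/16$. In both populations the three functions lie in $\mathcal F_1$, and the potential outcomes can be taken independent of $T$ given $\mathbf X$.

Couple the two datasets by this redrawing, and use the same subsamples and attached features. Suppose that the first forest has no split value on feature 1 above $1-\epsilon$. By induction on the depth, the two forests then have identical splits and identical leaf memberships. The pairs $(T_i,Y_i)$ also agree.

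Every connection therefore gives the same output on both datasets with probability $1-o(1)$. That output is at distance at least $\epsilon/8$ from one of the two ATEs. Likewise, any estimate of $\tau$ is at distance at least $\sqrt\epsilon/8$ from one of the two conditional effects. The two error probabilities thus sum to at least $1-o(1)$. ∎

**Proof of Proposition 10.** In the $k$th tree, follow right children from the root. Let $(j_t,u_t)$ be the $t$th split, with $j_0=0$. Let $A_t$ be the node reached, and put $S_t=\{j_1,\dots,j_t\}$.

While the features increase, consider counting measure times Lebesgue measure on $\{j:j>j_{t-1}\}\times[0,1]$. It has a density bounded by $1/q$ with respect to the conditional law of the $t$th split. Let $\varphi_t$ be this density at the realized split. Set $\varphi_t=0$ once the path ends or the features fail to increase. Define
$$h_k=\sum_{t=0}^d\varphi_1\cdots\varphi_t\;\partial_{S_t}f(\mathbf u_{S_t},\mathbf 0)\,\mathbf 1_{A_t},$$
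where $\mathbf u_{S_t}=(u_1,\dots,u_t)$.

Its coefficients have bounded total size, and (1) gives $E(h_k\mid\mathcal G_k)=f$. As in Step 5 of the proof of Theorem 3, $K^{-1}\sum_kh_k=f+\xi$ with $E_{\mathcal D}\xi=0$ and $E_{\mathcal D}P_n\xi^2\le C/K$. Hence (13) can be replaced by
$$E_{\mathcal D}F(\hat{\mathbf c})\le P_n\omega(U-f)^2+C(\lambda+1/K).$$
The rest of the proofs of Theorems 6 and 8 is unchanged. ∎
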